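# Position-based Multiple-play Bandit Problem with Announced Quality Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for position-based bandits choose the list of ads directly, whereas an ad platform chooses quality scores and lets an auction produce the list. We ask whether an unknown position bias can still be learned when the bids respond to the scores. With $K$ ads, $L$ slots, $T$ rounds and a known bias, optimistic scores have regret $\tilde O(\sqrt{KLT})$. With an unknown bias, we prove that every scoring rule has linear regret, for all $K>L\ge2$.

We then study two remedies, for long horizons and ad qualities bounded away from zero. A reserve price reduces the minimax regret to $\tilde\Theta(\sqrt{KLT}+LT^{2/3})$. Without one, a system that departs from its announced scores in a fraction $p$ of the rounds has regret $\Omega(\sqrt{KLT}+L\sqrt{T/p})$, and our Pareto-Perturbed Scores (PPS) algorithm attains $\tilde O(\sqrt{KLT/p})$. These bounds match when $p$ is constant or $K=O(L)$.

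## 1 Introduction

In online advertising, the chance that an ad is clicked depends both on the ad and on its slot. The position-based model (PBM) writes this chance as the product of an ad quality and a position bias. Lagrée et al. [13] studied the bandit problem in which the bias is given. Komiyama, Honda and Takeda [12] called such algorithms half-online and removed the assumption. Their PMED algorithm separates the two factors by computing how often each ad should appear in each slot and decomposing these counts into permutations. Later algorithms for an unknown bias include TopRank [14], UniRank [11] and that of Chen et al. [5].

All of these algorithms dictate the list. In a position auction [15], the platform instead assigns each ad a quality score, and ads are sorted by bid times score. If the bids are fixed, suitable scores produce any list. However, an advertiser who aims at a particular position will lower its bid when its score rises, and this cancels the exploration that the higher score was meant to cause. We ask whether the exploration required in [12] can be carried out through scores at all.

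Earlier work on learning in auctions addresses other obstacles. Requiring truthfulness across rounds leads to $T^{2/3}$ regret with a single slot [4, 6]. The closest negative result is that of Gatti et al. [10], who showed that dominant-strategy truthful mechanisms have linear regret when the position bias is unknown. Our lower bounds involve no payments or incentive constraints. Feng et al. [7] and Zhang and Luo [16] obtained $\sqrt T$ revenue regret against adversarial bids with one slot, where position bias does not arise. In [16] the bidders do not see the current scores. Randomly perturbed auctions have also been examined experimentally as a source of position variation [18].

We make three contributions. First, we show that announcing the scores is harmless with a known bias but forces linear regret with an unknown one (Section 3). The lower bound extends to systems that have a reserve price or may override a fraction $p$ of the auctions. To our knowledge, this is the first separation between known and unknown position bias in the exponent of $T$ that does not come from incentive constraints. Second, we propose PPS, whose scores and perturbations do not use the bids (Section 4). Third, we prove upper bounds that determine the optimal exponents of $T$ in all the cases of Table 1 (Section 5).

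**Table 1:** Minimax regret up to logarithmic factors, under the conditions of Corollary 6.

| Position bias | Overridden fraction | Reserve price | Regret |
|---|---|---|---|
| known | any | either | $\sqrt{KLT}$ |
| unknown | $0$ | no | linear in $T$ |
| unknown | $0$ | yes | $\sqrt{KLT}+LT^{2/3}$ |
| unknown | a positive constant | either | $\sqrt{KLT}$ |
| unknown, $K=O(L)$ | $p\ge L^2/T$ | no | $L\sqrt{T/p}$ |
| unknown, $K=O(L)$ | any $p$ | yes | $L\min\{\sqrt{T/p},T^{2/3}\}$ |

## 2 Problem Setup

There are $K$ ads and $L$ slots, with $K>L\ge2$. Ad $i$ has quality $\theta_i^*\in(0,1]$. The slots have biases $1=\kappa_1^*\ge\dots\ge\kappa_L^*\ge0$, and we put $\kappa_l^*=0$ for $l>L$. The system knows the horizon $T$, the order of the slots and a reserve price $\beta\in[0,1)$. Round $t$ proceeds as follows.

1. The system announces scores $q(t)\in(0,\infty)^K$, which may be random.
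2. An adversary, who sees $q(t)$ and all earlier rounds, chooses bids $b(t)\in(\beta,1]^K$.
3. The auction sorts the ads by decreasing $b_i(t)q_i(t)$, breaking ties by index. The system displays a list $I(t)=(I_1(t),\dots,I_L(t))$ of distinct ads. The round is *overridden* if this list is not the first $L$ ads of the auction order.
4. The system observes independent clicks $Y_l(t)\sim\mathrm{Ber}(\theta^*_{I_l(t)}\kappa_l^*)$ for $l\in[L]$.

An algorithm has *budget* $p\in[0,1]$ if its expected number of overridden rounds is at most $pT$, for every instance and adversary.

Let $a_i(t)=b_i(t)\theta_i^*$ be the value of ad $i$, and let $a_{(l)}(t)$ be the $l$-th largest value. The regret compares bid-weighted clicks with those of the best list for the submitted bids:

$$\mathrm{reg}_t(I)=\sum_{l\in[L]}\kappa_l^*\big(a_{(l)}(t)-a_{I_l}(t)\big),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{reg}_t(I(t)).$$

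If all bids equal one, this is the regret of [12].

Let $N_{i,l}(t)$ count the impressions of ad $i$ in slot $l$ before round $t$, and let $S_i(t)$ count all its clicks before round $t$. Its exposure under a bias vector $\kappa$ is $M_i(t,\kappa)=\sum_lN_{i,l}(t)\kappa_l$. We write $\Lambda=\log(KT)\ge1$ and omit $t$ when it is clear. In the theorems and proofs, the constants in upper bounds are universal.

## 3 Regret Lower Bound

The obstruction already appears with two slots and three ads. Suppose that $A$ and $A'$ have the same known quality and that $B$ has unknown quality. By bidding in inverse proportion to the scores, the bidders can maintain the order $A,B,A'$. The system then learns $\theta_B^*\kappa_2^*$ but neither of its factors. If the score of $B$ is too low, $B$ should have been above $A$. If it is too high, $A'$ should have replaced $B$. Both errors cause regret, and neither produces information.

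The general construction uses $m=\lfloor(L+1)/3\rfloor\ge L/4$ ads in the role of $B$. Let $g=(1-\beta)/3$ and $0<\gamma\le g/(40m)$. For $\sigma\in\{-1,1\}^m$ and $j\in[m]$, set

$$\theta_j^*=\tfrac12e^{\sigma_j\gamma},\qquad \kappa_{m+j}^*=\tfrac12e^{-j/(4m)-\sigma_j\gamma}. \tag{1}$$

We call ad $j\in[m]$ *special* and slot $m+j$ its *home*. The other $K-m\ge2m$ ads are *reference* ads and have quality $1/2$. The biases of slots $l\le m$ are fixed strictly decreasing numbers in $[0.9,1]$, starting at one. Those of slots $2m<l\le L$ are fixed strictly decreasing numbers in $(0,0.1]$. The whole bias vector is then strictly decreasing, as in [12].

**Lemma 1.** (Uninformative bids) *There is a rule, not depending on $\sigma$, that assigns the following to each score vector $q$: bids $b\in(\beta,1]^K$, an ordering of the ads along which $b_iq_i$ is nonincreasing, signs $\hat\sigma\in\{-1,1\}^m$, and an integer $k\ge0$. They have two properties.*

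*(a) At most $2k$ special ads are away from home in this ordering, and $k=0$ if $\beta=0$.*

*(b) For every $\sigma$, the regret of the ordering is at least*
$$\max\Big\{\frac{gk}{48},\ \frac{\gamma}{16}\,\#\{j:\hat\sigma_j\ne\sigma_j\}\Big\}.$$

Thus, outside overridden rounds, every informative impression costs a constant. A testing argument gives the following theorem. Both proofs are in Appendix B.

**Theorem 2.** (Regret lower bound) *There is $c>0$, depending only on $\beta$, with the following property. Let $T\ge K$. For every algorithm with budget $p$, there are an instance with $\theta^*\in[1/4,3/4]^K$ and an adversary such that*

$$\mathbb E[\mathrm{Reg}(T)]\ge c\sqrt{KLT}+c\cdot\begin{cases}\min\{T,\ L\sqrt{T/p}\}&\text{if }\beta=0,\\[2pt] \min\{T,\ L\sqrt{T/p},\ LT^{2/3}\}&\text{if }\beta>0,\end{cases}$$

*where $1/0=\infty$. The first term is a lower bound even if $\kappa^*$ is known.*

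**Remark 3.** Scores that are a deterministic function of the history can be computed by the adversary, so hiding them does not help. Without a reserve price, therefore, no deterministic index policy that ranks by bid times index has sublinear worst-case regret.

## 4 Algorithm

### 4.1 Half-online Scores and Forced Calibration

Given a lower estimate $\underline\kappa$ of the bias, the *half-online rule* never overrides and announces

$$q_i(t)=\min\Big\{1,\ \frac{(\sqrt{S_i(t)}+5\sqrt\Lambda)^2}{M_i(t,\underline\kappa)}\Big\}. \tag{2}$$

This is an upper confidence bound for the pooled estimator of [13].

If $\beta>0$, the system can force any order by giving score $\beta^l$ to the ad intended for position $l$. *Forced calibration* uses this to rotate ads $1,\dots,L$ cyclically through the slots for $n=L\lceil T^{2/3}/L\rceil$ rounds. Let $f_l$ be the click frequency of slot $l$ in these rounds, and let $\alpha=\sqrt{2\Lambda/n}$. Afterwards the system uses (2) with $\underline\kappa_l=(f_l-\alpha)_+/(f_1+\alpha)$.

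### 4.2 PPS Algorithm

PPS maintains a distribution $\pi_t$ over a grid of candidate biases. Every candidate gives a half-online estimate of the qualities. The announced score is an inflated geometric mean of these estimates.

---
**Algorithm 1** Pareto-Perturbed Scores (PPS)

1. Input: $p\in(0,1]$. Set $\nu=(LT)^{-2}$, $\mathcal G=\{\nu,2\nu,\dots,1\}^L$ and $\epsilon=\sqrt{L\Lambda/(pKT)}$. Let $\pi_1$ be uniform on $\mathcal G$. Repeat Lines 2–6 for $t=1,\dots,T$.
2. Let $w_i=20\sqrt{\Lambda/S_i}$. Call ad $i$ *rated* if $w_i\le1/200$. For rated $i$ and $\kappa\in\mathcal G$, let $\theta_i(\kappa)=S_i/M_i(t,\kappa)$.
3. Announce $q_i=\exp\big(41w_i+\sum_\kappa\pi_t(\kappa)\log\theta_i(\kappa)\big)$ for rated ads, and $q_i=\nu^{-2}$ for the others.
4. With probability $p$, privately draw independent $z_1,\dots,z_K$ with $\mathbb P(z_i>x)=\epsilon/(\epsilon+x)$ for $x\ge0$. Otherwise set $z=0$.
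5. Display the first $L$ ads in decreasing order of $b_iq_ie^{z_i}$, and observe the clicks.
6. Update $\pi_t$ by (4).

---

PPS has budget $p$. In a perturbed round, the logarithm of a score rises by more than $x\ge\epsilon$ with probability about $\epsilon/x$. This reproduces inverse-gap weighting [1, 8] without knowing the gaps, which depend on the bids. Perturbation methods for single-play bandits are studied in [2].

### 4.3 Pairwise Update

For a displayed rated ad, candidate $\kappa$ predicts the mean $\mu_l(\kappa)=\theta_{I_l}(\kappa)\kappa_l$. Even the true bias predicts with a relative error of up to about $w_{I_l}$. We therefore compare two candidates only on the slots where they disagree by much more:

$$\mathcal D_t(\kappa,\kappa')=\Big\{l\in[L]:\ I_l\text{ is rated and }\Big|\log\frac{\mu_l(\kappa)}{\mu_l(\kappa')}\Big|\ge10w_{I_l}\Big\}.$$

Define

$$R_t(\kappa',\kappa)=\prod_{l\in\mathcal D_t(\kappa,\kappa')}\Big(\frac{\mu_l(\kappa')}{\mu_l(\kappa)}\Big)^{Y_l/2}e^{-(\mu_l(\kappa')-\mu_l(\kappa))/2}, \tag{3}$$

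$$\pi_{t+1}(\kappa)=\pi_t(\kappa)\sum_{\kappa'\in\mathcal G}\frac{2\pi_t(\kappa')}{1+R_t(\kappa',\kappa)}. \tag{4}$$

Since $R_t(\kappa,\kappa')=1/R_t(\kappa',\kappa)$ and $\frac2{1+R}+\frac2{1+1/R}=2$, the weights again sum to one.

Filtering by disagreement is due to Amortila et al. [3], who used it for batch regression. It is also related to the hinge in [12]. Square roots of likelihood ratios are a standard route to Hellinger bounds [17]. The update (4) makes the filtered comparison work online, and its error will depend on the $L$ bias parameters rather than on all $K+L$ parameters.

## 5 Analysis

We begin with the rules that never override. The proof is in Appendix C.

**Theorem 4.** (Regret with budget zero) *Against every adversary, rule (2) with $\underline\kappa=\kappa^*$ satisfies $\mathbb E[\mathrm{Reg}(T)]=O(\sqrt{KLT\Lambda}+K\Lambda^2)$. If $\beta>0$, forced calibration satisfies*

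$$\mathbb E[\mathrm{Reg}(T)]=O\big(\sqrt{KLT\Lambda}+LT^{2/3}\Lambda^{3/2}/\bar\theta+K\Lambda^2+L^2\big),\qquad \bar\theta=\frac1L\sum_{i\le L}\theta_i^*.$$

Our main upper bound is proved in Appendices D–F.

**Theorem 5.** (Regret of PPS) *For every instance, adversary and reserve price, PPS satisfies*

$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\Lambda^{3/2}\sqrt{\frac{KLT}{p}}+\frac{L^2\Lambda^2}{p}+\Lambda\sum_{i\in[K]}\frac1{\theta_i^*}\Big). \tag{5}$$

*A variant with the same budget satisfies, uniformly over all instances,*

$$\mathbb E[\mathrm{Reg}(T)]=O\big(K\Lambda^{3/2}\sqrt{T/p}+KL\Lambda^2/p\big). \tag{6}$$

For $p=1$, the leading term of (5) is smaller by a factor $\sqrt L$, up to logarithms, than the $O(L\sqrt{KT})$ bound of [5], which is for equal bids and full control of the list.

**Corollary 6.** (Minimax rates) *Fix $\beta$, restrict the qualities to $[1/4,1]$, and let $T\ge\max\{K,L^3\}$. Then the minimax regret is as stated in Table 1.*

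*Proof.* The lower bounds are Theorem 2. For the upper bounds, use Theorems 4 and 5 and $\mathrm{Reg}(T)\le LT$. The additive terms are absorbed because $K\le\sqrt{KLT}$, $L^2\le LT^{2/3}\le T$, and $L^2/p\le L\sqrt{T/p}\le T$ whenever $pT\ge L^2$. In the last row, use PPS if $p\ge T^{-1/3}$ and forced calibration otherwise. ∎

## 6 Conclusion

When ads are ranked by an auction, the cost of an unknown position bias depends on how well the bidders can predict the scores. It is a logarithmic factor if a constant fraction of the auctions is secretly perturbed. If the announced scores are always used, it changes $\sqrt T$ to $T^{2/3}$ with a reserve price and to $T$ without one.

Two questions remain open. For small $p$ and $K\gg L$, our bounds differ by a factor of up to $\min\{p^{-1/2},\sqrt{K/L}\}$, apart from logarithms. In addition, PPS uses $(LT)^{2L}$ candidates, so its running time is polynomial only for a fixed number of slots. We do not know whether (5) can be attained in time polynomial in $L$.

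## References

[1] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

[2] J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. In *NIPS*, 2015.

[3] P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In *COLT*, 2024.

[4] M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.

[5] C. Chen, C. Zhao, and S. Li. Simultaneously learning stochastic and adversarial bandits under the position-based model. In *AAAI*, 2022.

[6] N. R. Devanur and S. M. Kakade. The price of truthfulness for pay-per-click auctions. In *EC*, 2009.

[7] Z. Feng, C. Liaw, and Z. Zhou. Improved online learning algorithms for CTR prediction in ad auctions. In *ICML*, 2023.

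[8] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[9] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[10] N. Gatti, A. Lazaric, M. Rocco, and F. Trovò. Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. *Artificial Intelligence*, 2015.

[11] C.-S. Gauthier, R. Gaudel, and E. Fromont. UniRank: Unimodal bandit algorithm for online ranking. In *ICML*, 2022.

[12] J. Komiyama, J. Honda, and A. Takeda. Position-based multiple-play bandit problem with unknown position bias. In *NIPS*, 2017.

[13] P. Lagrée, C. Vernade, and O. Cappé. Multiple-play bandits in the position-based model. In *NIPS*, 2016.

[14] T. Lattimore, B. Kveton, S. Li, and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. In *NeurIPS*, 2018.

[15] H. R. Varian. Position auctions. *International Journal of Industrial Organization*, 2007.

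[16] M. Zhang and H. Luo. Online learning in contextual second-price pay-per-click auctions. arXiv:2310.05047, 2023.

[17] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

[18] Stochastic generalised second-price auctions. arXiv:2612.26479, 2026.

## A Facts

**Fact 7.** (Freedman's inequality [9]) Let $X_t$ be a martingale that starts at zero, has increments in $[-1,1]$, and has predictable quadratic variation $V_t$. For $v,x>0$,
$$\mathbb P\big(\exists t:\ |X_t|\ge\sqrt{2vx}+2x/3,\ V_t\le v\big)\le2e^{-x}.$$

**Fact 8.** (Divergence bounds) Total variation distance is at most $\sqrt{\mathrm{KL}/2}$. The Bernoulli divergence satisfies $d_{\mathrm{KL}}(\mu,\mu')\le(\mu-\mu')^2/(\mu'(1-\mu'))$.

Let $\mathcal E_t$ be the event that

$$\Big|\sqrt{S_i(s)}-\sqrt{\theta_i^*M_i(s,\kappa^*)}\Big|\le5\sqrt\Lambda\qquad\text{for all }i\in[K]\text{ and }s\le t. \tag{7}$$

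These events decrease with $t$, and $\mathcal E_t$ is determined before round $t$.

**Lemma 9.** (Concentration) *For every algorithm and adversary, $\mathbb P(\mathcal E_T^c)\le2(KT)^{-3}$.*

*Proof.* Write $S=S_i(s)$ and $\lambda=\theta_i^*M_i(s,\kappa^*)$. The process $S-\lambda$ is a martingale with variation at most $\lambda$. Apply Fact 7 with $x=4\Lambda$ for all $i\in[K]$ and $v\in[T]$. Outside an event of the stated probability,
$$|S-\lambda|\le\sqrt{8(\lambda+1)\Lambda}+8\Lambda/3\le\sqrt{8\lambda\Lambda}+6\Lambda.$$
If $d=|\sqrt S-\sqrt\lambda|>0$, divide by $\sqrt S+\sqrt\lambda\ge\max\{d,\sqrt\lambda\}$. This gives $d\le\sqrt{8\Lambda}+6\Lambda/d$, and hence $d\le5\sqrt\Lambda$. ∎

Since $\mathrm{Reg}(T)\le LT$, the event $\mathcal E_T^c$ contributes $O(1)$ to the expected regret.

## B Proofs of Regret Lower Bound

*Proof of Lemma 1.* Let $\mathcal U$ consist of the $m$ reference ads with the largest scores, and let $\hat q$ be the smallest of these scores. Let $\mathcal V$ be the other reference ads.

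**The bids.**

- If $\beta=0$, put $\bar b=\min\{1-g,\ \min_iq_i/\hat q\}$ and $b_i=\bar b\hat q/q_i\in(0,1]$.
- If $\beta>0$, put $\bar b=1-g$, and let $b_i$ be $\bar b\hat q/q_i$ clipped to $[1-2g,1]\subset(\beta,1]$.

Call ad $i$ high, tied or low according as $b_iq_i$ is greater than, equal to or less than $\bar b\hat q$. High ads bid $\bar b-g$ and low ads bid $\bar b+g$. Ads in $\mathcal U$ are never low and bid at most $\bar b$. Ads in $\mathcal V$ are never high and bid at least $\bar b$.

Let $k_+$ and $k_-$ count the high and the low special ads, and let $k=k_++k_-$. If $\beta=0$, all ads are tied and $k=0$. Put $\hat\sigma_j=1$ if $b_j\le\bar b$, and $\hat\sigma_j=-1$ otherwise.

**The ordering.** List the high ads, the tied ads of $\mathcal U$, the tied special ads, the tied ads of $\mathcal V$, and the low ads, in that order. Sort the first and last groups by decreasing $b_iq_i$.

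The tied special ads fill positions $m+k_++1,\dots,2m-k_-$. Place each of them at home if its home is in this range, and fill the remaining positions arbitrarily. Only $k$ special ads are not tied, and only $k$ homes are outside the range. This proves (a). Moreover, the ads in positions $l\le m$ bid at most $\bar b$, and those in positions $l>2m$ bid at least $\bar b$.

**Triples.** Choose distinct positions $l_1,\dots,l_m>2m$, and consider the disjoint triples of positions $(j,m+j,l_j)$. Within a triple, consecutive biases differ by at least $1/4$. If its values are $(x_1,x_2,x_3)$, sorting the triple gains

$$(\kappa_j^*-\kappa_{m+j}^*)(\max x-x_1)+(\kappa_{m+j}^*-\kappa_{l_j}^*)(x_3-\min x)\ge\tfrac14\Gamma(x),$$

where $\Gamma(x)=\max x-\min x+x_3-x_1$. The regret is at least the sum of these gains. The function $\Gamma$ is 4-Lipschitz in the maximum norm. If $x_1\le\lambda\le x_3$, then $\Gamma(x)\ge\max_r|x_r-\lambda|$.

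**Case 1: $k\ge1$ or $\bar b<1-g$.** There are $\max\{k,1\}\le m$ ads with $|b_i-\bar b|\ge g$. If $\beta>0$, these are the special ads that are not tied. If $\beta=0$, take an ad of minimum score, which bids one. Choose the $l_j$ so that the triples contain all these ads.

At least $\max\{k,1\}/3$ triples then have bids with $\Gamma\ge g$. Since $|2a_i-b_i|\le2\gamma$, each of them gains at least $(g-8\gamma)/8\ge g/16$. The regret is therefore at least $g\max\{k,1\}/48$. This is also at least $m\gamma/16$, which proves (b).

**Case 2: $k=0$ and $\bar b=1-g\ge2/3$.** Triple $j$ has special ad $j$ in the middle and reference ads at its ends, with $x_1\le\bar b/2\le x_3$. It gains at least $\frac18|b_je^{\sigma_j\gamma}-\bar b|$. If $\hat\sigma_j\ne\sigma_j$, this is at least $\frac18\bar b(1-e^{-\gamma})\ge\gamma/16$. This proves (b). ∎

*Proof of Theorem 2.* It suffices to prove the two terms separately.

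**The second term.** If $p>1/8$, this term is $O(\sqrt{KLT})$, so assume $p\le1/8$. Let $\gamma$ be the minimum of $g/(40m)$ and $(40pT)^{-1/2}$. If $\beta>0$, include $T^{-1/3}$ in the minimum. Draw $\sigma$ uniformly.

The adversary applies Lemma 1 to $q(t)$ and multiplies the bid in position $l$ by $1-\iota l$, for a small $\iota>0$. The auction then returns exactly the ordering of the lemma. Let $\bar R$ be the expected regret evaluated with the bids before this adjustment. It differs from the actual expected regret by at most $2KLT\iota$. The bounds below do not depend on $\iota$, so it suffices to bound $\bar R$.

Let $n_j(\sigma)$ be the expected number of rounds in which ad $j$ is not displayed at home. Let $n$ be its average over $j$ and $\sigma$. By Lemma 1 and the budget,

$$n\le pT+\mathbf 1[\beta>0]\,\frac{96\bar R}{gm}. \tag{8}$$

The bidding rule is the same for all $\sigma$. By (1), flipping $\sigma_j$ changes no click probability in a round where ad $j$ is at home. In any other round it changes at most two of them, each by a factor $e^{\pm2\gamma}$. All click probabilities are at most $0.51$, so by Fact 8 such a round contributes at most $10\gamma^2$ to the divergence. By the chain rule, the laws of the two histories have divergence at most $10\gamma^2n_j(\sigma)$.

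The sign $\hat\sigma_j(t)$ is a function of the history. Fact 8 and Jensen's inequality therefore give, for every $t$,

$$\frac1m\sum_j\mathbb P(\hat\sigma_j(t)\ne\sigma_j)\ge\tfrac12\big(1-\sqrt{5\gamma^2n}\big).$$

If $n\le1/(20\gamma^2)$, the right side is at least $1/4$. Applying Lemma 1(b) to the rounds that are not overridden gives
$$\bar R\ge\frac\gamma{16}\Big(\frac{mT}4-mpT\Big)\ge\frac{m\gamma T}{128}.$$
Otherwise, since $pT\le1/(40\gamma^2)$, inequality (8) forces $\beta>0$ and
$$\bar R\ge\frac{gm}{3840\gamma^2}\ge\frac{gmT^{2/3}}{3840}.$$
As $m\ge L/4$, either case gives the second term.

**The first term.** This rate is known [14]. We include an argument that covers all $K>L$. Let all bids be one, and let $k=\min\{L,\lfloor K/2\rfloor\}\ge L/2$. Set $\kappa_l^*=\mathbf 1[l\le k]$ and $\gamma=\frac1{10}\sqrt{K/(kT)}\le\frac1{10}$. Independently, each ad is good with probability $\alpha=k/(4K)\le1/8$. Good ads have quality $1/2+\gamma$, and the others have quality $1/2$.

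Let $G$ be the number of good ads, and let $N_i$ count the impressions of ad $i$ in the first $k$ slots. The expected regret is

$$\gamma\Big(T\,\mathbb E\min\{G,k\}-\alpha\sum_i\mathbb E[N_i\mid i\text{ good}]\Big).$$

Since $(G-k)_+\le G(G-1)/(2k)$, we have $\mathbb E\min\{G,k\}\ge7k/32$. The numbers $n_i=\mathbb E[N_i\mid i\text{ not good}]$ sum to at most $8kT/7$. Using $d_{\mathrm{KL}}(\frac12,\frac12+\gamma)\le4\gamma^2$ and Fact 8, we get $\mathbb E[N_i\mid i\text{ good}]\le n_i+T\gamma\sqrt{2n_i}$. By the Cauchy–Schwarz inequality, the expected regret is at least

$$\gamma kT\Big(\frac7{32}-\frac17-\frac1{10\sqrt7}\Big)\ge\frac{\sqrt{KkT}}{300}.\qquad∎$$

## C Proof of Theorem 4

Suppose that $\mathcal E_T$ holds and that $(\kappa_l^*-\eta)_+\le\underline\kappa_l\le\kappa_l^*$ for all $l$. Then (2) gives $q_i\ge\theta_i^*$. The auction maximizes $\sum_l\kappa_l^*b_{I_l}q_{I_l}$, so
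$$\mathrm{reg}_t(I(t))\le\sum_l\kappa_l^*(q_{I_l}-\theta^*_{I_l}).$$

Let $N_i$ be the total number of impressions of ad $i$, and let $M=M_i(t,\kappa^*)$. Since $M\le M_i(t,\underline\kappa)+\eta N_i$, inequality (7) gives $q_iM\le(\sqrt{\theta_i^*M}+10\sqrt\Lambda)^2+\eta N_i$. Hence

$$q_i-\theta_i^*\le\min\big\{1,\ 20\sqrt{\Lambda/M}+(100\Lambda+\eta N_i)/M\big\}.$$

An impression in slot $l$ raises $M$ by $\kappa_l^*\le1$. The impressions of ad $i$ with $M<1$ thus contribute at most 2 to the regret. Comparing with an integral, the others contribute $O(\sqrt{\Lambda N_i}+(\Lambda+\eta N_i)\Lambda)$. Since $\sum_iN_i=LT$, the rounds that use (2) have total regret

$$O\big(\sqrt{KLT\Lambda}+K\Lambda^2+\eta LT\Lambda\big).$$

Taking $\eta=0$ proves the first claim.

The calibration rounds cost at most $Ln\le LT^{2/3}+L^2$. If they end before round $T$, Hoeffding's inequality gives $|f_l-\bar\theta\kappa_l^*|\le\alpha$ for all $l$, except with probability $2L(KT)^{-4}$. On this event,

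$$\kappa_l^*\ge\underline\kappa_l\ge\frac{(\bar\theta\kappa_l^*-2\alpha)_+}{\bar\theta+2\alpha}\ge\kappa_l^*-\frac{4\alpha}{\bar\theta}.$$

Taking $\eta=4\alpha/\bar\theta$ proves the second claim. ∎

## D Main Regret Bound: Proof of Theorem 5

We may assume that $\kappa^*\in\mathcal G$. Indeed, rounding $\kappa^*$ up to the grid preserves its order and changes each click probability by at most $\nu$. With the same algorithm and bidding strategy, the two histories can be coupled to agree except with probability $LT\nu$. On a common history the regrets differ by at most $LT\nu$. The expected regret therefore changes by at most 2.

Let $D=\log(1/\nu)\in[1,2\Lambda]$. For a rated ad, define $e_i(\kappa)=\log(\theta_i(\kappa)/\theta_i(\kappa^*))$. On $\mathcal E_t$,

$$|e_i(\kappa)|\le D,\qquad |\log(\theta_i(\kappa^*)/\theta_i^*)|\le w_i. \tag{9}$$

The first bound holds because all grid coordinates lie in $[\nu,1]$. The second holds because (7) gives $|\sqrt{\theta_i^*/\theta_i(\kappa^*)}-1|\le w_i/4$.

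For any list $I$, evaluate $\mu_l$ and $\mathcal D_t$ at that list and put

$$H_t(\kappa,I)=\sum_{l\in\mathcal D_t(\kappa,\kappa^*)}\Big(\sqrt{\mu_l(\kappa)}-\sqrt{\mu_l(\kappa^*)}\Big)^2.$$

For $z\in[0,\infty)^K$, let $I^z$ be the list obtained by sorting $b_iq_ie^{z_i}$ in round $t$. Let $Z$ have independent coordinates with the Pareto law of Line 4. Define

$$J_t=\mathbb E_Z\sum_\kappa\pi_t(\kappa)\min\{1,H_t(\kappa,I^Z)\},\qquad \bar z=\mathbb E\min\{Z_1,1\}=\epsilon\log(1+1/\epsilon)\le\epsilon\Lambda.$$

Finally, let $\psi_i=\theta_i^*w_i$ if ad $i$ is rated, and $\psi_i=1$ otherwise. The theorem follows from two lemmas.

**Lemma 10.** (Total estimation error)
$$\mathbb E\sum_t\mathbf 1[\mathcal E_t]\,J_t\le\frac{10\log|\mathcal G|}{p}.$$

**Lemma 11.** (Regret of one round) *On $\mathcal E_t$, for all bids and every $z\in[0,\infty)^K$,*

$$\mathrm{reg}_t(I^z)=O\Big(\sum_l\kappa_l^*\psi_{I_l^z}+\sum_i\min\{z_i,1\}+K\bar z+L\epsilon+L\nu+D\big(\epsilon^{-1}+L\big)J_t\Big).$$

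Apply Lemma 11 with the vector $z$ drawn in round $t$, and sum over the rounds. We first bound the terms in $\psi$.

The quantity $\theta_i^*\kappa_l^*$ is a conditional click probability, and $w_i$ is determined before the round. Rated ads therefore contribute, in expectation, at most
$$\mathbb E\sum_i\sum_{s=1}^{S_i(T+1)}20\sqrt{\Lambda/s}\le40\sqrt{KLT\Lambda}.$$
An ad receives $O(\Lambda)$ clicks before it is rated. Its expected exposure during that time, which equals its contribution, is thus $O(\Lambda/\theta_i^*)$.

By Lemmas 9 and 10, we obtain

$$\mathbb E[\mathrm{Reg}(T)]=O\Big(\sqrt{KLT\Lambda}+\Lambda\sum_i\frac1{\theta_i^*}+KT\epsilon\Lambda+\frac{\Lambda\log|\mathcal G|}{p}\big(\epsilon^{-1}+L\big)\Big). \tag{10}$$

Substituting $\log|\mathcal G|=LD$ and the value of $\epsilon$ proves (5).

For (6), let the candidates be all pairs $(\theta,\kappa)\in\{\nu,2\nu,\dots,1\}^{K+L}$. Each candidate uses its own coordinate $\theta_i$ in place of the pooled estimate. All ads are rated, with $w_i=0$. After rounding both true parameter vectors as above, the true pair is a candidate and (9) holds. The proofs of Lemmas 10 and 11 use no other property of the estimates, so they apply unchanged. Now $\psi=0$, which removes the first two terms of (10), and $\log|\mathcal G|\le2KD$. Taking $\epsilon=\sqrt{\Lambda/(pT)}$ gives (6). ∎

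## E Proof of Lemma 10

Condition on the past, the bids and the displayed list, and assume $\mathcal E_t$. Fix $\kappa$ and $l\in\mathcal D_t(\kappa,\kappa^*)$. Let $\mu$ be the true click probability in slot $l$, and write
$$\lambda=\mu_l(\kappa^*),\qquad r=\sqrt{\mu_l(\kappa)/\lambda},\qquad w=w_{I_l}\le1/200.$$

By (9), $|\mu-\lambda|\le1.1w\lambda$. By the definition of $\mathcal D_t$, $|r-1|\ge1-e^{-5w}\ge4.4w$. Hence $|\mu-\lambda|\le\lambda|r-1|/4$. The $l$-th factor of $R_t(\kappa,\kappa^*)$ therefore has expectation

$$(1+\mu(r-1))e^{-\lambda(r^2-1)/2}\le\exp\Big((\mu-\lambda)(r-1)-\frac\lambda2(r-1)^2\Big)\le e^{-\lambda(r-1)^2/4}.$$

The clicks are independent, so $\mathbb E[R_t(\kappa,\kappa^*)]\le e^{-H_t(\kappa,I(t))/4}$.

Apply Jensen's inequality to (4), first over $\pi_t$ and then over the clicks. Using $\log\frac2{1+x}\ge\frac{1-x}2$ and $1-e^{-x/4}\ge\frac15\min\{1,x\}$ for $x\ge0$, we get

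$$\mathbb E\log\frac{\pi_{t+1}(\kappa^*)}{\pi_t(\kappa^*)}\ge\sum_\kappa\pi_t(\kappa)\log\frac2{1+\mathbb E[R_t(\kappa,\kappa^*)]}\ge\frac1{10}\sum_\kappa\pi_t(\kappa)\min\{1,H_t(\kappa,I(t))\}.$$

Given only the past and the bids, the round is perturbed with probability $p$. The right side thus has conditional expectation at least $pJ_t/10$. Since the events $\mathcal E_t$ decrease, the sum $\sum_t\mathbf 1[\mathcal E_t]\log(\pi_{t+1}(\kappa^*)/\pi_t(\kappa^*))$ telescopes and is at most $\log|\mathcal G|$. Taking expectations completes the proof. ∎

## F Proof of Lemma 11

Fix the round, the bids and $z$, and write $s_i=\log(b_iq_i)$. The idea is to pair each wrongly placed ad with a better one. The perturbation can lift either member of a pair into the same slot, and one value of the bias there cannot explain both.

**Step 1: reduction to the first $n$ slots.** The weights $\kappa_n^*-\kappa_{n+1}^*$, for $n\in[L]$, are nonnegative and sum to one. Let $A_n$ be the first $n$ ads of $I^z$, and let $A_n^*$ be $n$ ads of largest value. Then

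$$\mathrm{reg}_t(I^z)=\sum_n(\kappa_n^*-\kappa_{n+1}^*)\Big(\sum_{i\in A_n^*}a_i-\sum_{j\in A_n}a_j\Big).$$

For a rated ad $i$ and a candidate $\kappa$, put

$$u_{i,l}=e_i(\kappa)+\log(\kappa_l/\kappa_l^*),\qquad \phi_{i,l}=\theta_i(\kappa^*)\,(e^{u_{i,l}/2}-1)^2\,\mathbf 1[|u_{i,l}|\ge10w_i].$$

Set $\phi_{i,l}=0$ for the other ads. Then $H_t(\kappa,I)=\sum_l\kappa_l^*\phi_{I_l,l}$. Define

$$H^{(n)}(\kappa)=\sum_{l\le n}\phi_{I_l^Z,l},\qquad J^{(n)}=\mathbb E_Z\sum_\kappa\pi_t(\kappa)\min\{1,H^{(n)}(\kappa)\}.$$

Concavity of $\min\{1,\cdot\}$ gives $\sum_n(\kappa_n^*-\kappa_{n+1}^*)J^{(n)}\le J_t$.

Fix $n$, and match $A_n^*\setminus A_n$ arbitrarily with $A_n\setminus A_n^*$. This gives at most $L$ disjoint pairs $(i,j)$, where $j\in A_n$, $a_i\ge a_j$ and $s_i\le s_j+z_j$. It suffices to prove

$$\sum_{(i,j)}(a_i-a_j)=O\Big(\sum_{j\in A_n}\psi_j+\sum_i\min\{z_i,1\}+K\bar z+L\epsilon+L\nu+D(\epsilon^{-1}+L)J^{(n)}\Big). \tag{11}$$

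**Step 2: a level that reaches the first $n$ slots.** Let $\tau$ be a median of the $n$-th largest coordinate of $s+Z$. Let $\chi(x)=\min\{1,(\tau-x)_+\}$. With probability at least $1/2$, there is a set $A$ of $n$ ads with $s_i+Z_i\ge\tau$. Since $\chi$ is nonincreasing, on this event

$$\sum_{j\in A_n}\chi(s_j+z_j)\le\sum_{i\in A}\chi(s_i+z_i)\le\sum_{i\in A}\chi(s_i)\le\sum_{i\in[K]}\min\{Z_i,1\}.$$

The left side does not depend on $Z$, so it is at most $2K\bar z$. For $j\in A_n$, put $h_j=\max\{s_j+z_j,\tau\}+\epsilon$ and $\zeta_j=h_j-s_j$. Then

$$\sum_{j\in A_n}\min\{\zeta_j,1\}\le\sum_i\min\{z_i,1\}+2K\bar z+L\epsilon. \tag{12}$$

**Step 3: easy pairs.** For a pair $(i,j)$, let $\Delta=\log(a_i/a_j)\ge0$. Consider the following cases in order.

- If $j$ is not rated or $\zeta_j\ge1/4$, then $a_i-a_j\le1\le\psi_j+4\min\{\zeta_j,1\}$.
- Otherwise, suppose that $i$ is not rated. By (9), $q_j\le2/\nu$. Hence $b_i\nu^{-2}\le q_je^{z_j}\le3/\nu$, and $a_i-a_j\le3\nu$.
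- Otherwise both ads are rated, and $r=\zeta_j+42w_j<1/2$. If $\Delta\le2r$, then $a_i-a_j=a_j(e^\Delta-1)\le2a_j\Delta\le4\zeta_j+168\psi_j$.

By (12), the total loss of these pairs is within the bound (11). Call the remaining pairs *hard*. In a hard pair both ads are rated, $\bar\Delta=\min\{\Delta,1\}>2r$, and $a_i-a_j\le a_i\bar\Delta$.

**Step 4: a hard pair reflects an error in the bias.** For a hard pair, write $h=h_j$ and

$$\delta(\kappa)=e_j(\kappa)-e_i(\kappa)-(\Delta-\bar\Delta)\le2D,\qquad \hat\delta=\sum_\kappa\pi_t(\kappa)\delta(\kappa).$$

Line 3 and (9) give $s_j-s_i\le\hat\delta-\bar\Delta+42w_j-40w_i$. Adding $\zeta_j$ and using $r<\bar\Delta/2$, we obtain
$$\hat\delta\ge(h-s_i)+40w_i+\bar\Delta/2.$$
Also $\bar\Delta/2>r=(h-s_j)+42w_j$, and both $h-s_i$ and $h-s_j$ are at least $\epsilon$. Consequently,

$$\bar\Delta\le2\hat\delta,\qquad \epsilon\le h-s_k\le\hat\delta,\qquad 40w_k\le\hat\delta\qquad(k=i,j). \tag{13}$$

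Fix a candidate $\kappa$, abbreviate $\delta=\delta(\kappa)$, and give the pair the weight

$$\omega=a_i\min\{\delta,1\}^2\,\mathbf 1[\delta>\hat\delta/2]\in[0,1].$$

We claim that for every slot $l$,

$$\max\{\phi_{i,l},\phi_{j,l}\}\ge\omega/50. \tag{14}$$

We may assume $\delta>\hat\delta/2$. Since $u_{j,l}-u_{i,l}=\delta+\Delta-\bar\Delta$, either $u_{i,l}\le-\delta/2$ or $u_{j,l}\ge\delta/2+\Delta-\bar\Delta$. By (13), $\delta/2\ge10\max\{w_i,w_j\}$, so the corresponding indicator in $\phi$ equals one. In the first case,
$$\phi_{i,l}\ge e^{-w_i}a_i(1-e^{-\delta/4})^2.$$
In the second case, using $a_je^\Delta=a_i$,
$$\phi_{j,l}\ge e^{-w_j}a_je^{\Delta-\bar\Delta}(e^{\delta/4}-1)^2\ge e^{-1-w_j}a_i\delta^2/16.$$
Both bounds are at least $\omega/50$, which proves (14).

**Step 5: the perturbation reveals the error.** For a hard pair, let $\rho=\epsilon/(9\hat\delta)$. By (13), for $k=i,j$, the density of $s_k+Z_k$ is at least $\epsilon/(3\hat\delta)^2=\rho/\hat\delta$ on $(h,h+\hat\delta]$. The event $Z_k\le\epsilon$ has probability $1/2$ and implies $s_k+Z_k\le h$.

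The joint law of $(s_i+Z_i,s_j+Z_j)$ therefore dominates $\rho$ times the law of the following experiment. A fair coin selects one of the two ads, whose coordinate is drawn uniformly from $(h,h+\hat\delta]$. The other ad $k$ is drawn from its own law conditioned on $Z_k\le\epsilon$. Here we use that the two outcomes of the coin have disjoint supports.

The pairs are disjoint. We can thus generate $Z$ with independent variables $B\sim\mathrm{Ber}(\rho)$, one for each hard pair, such that a pair follows this experiment when its $B$ equals one.

Condition on $B=1$ for one pair. The ads outside the pair keep their original law. By the definition of $\tau$, with probability at least $1/2$ at most $n-1$ of them lie above $\tau$. Since $h>\tau$, the selected ad then occupies a slot $l\le n$. This slot is determined by the uniform point and the ads outside the pair, so it does not depend on the coin. By (14), the coin selects an ad $k$ with $\phi_{k,l}\ge\omega/50$ with probability at least $1/2$.

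Let $V\le B$ be the indicator that all of this happens, so that $\mathbb E V\ge\rho/4$. Summing over the hard pairs, put
$$U=\sum V\omega,\qquad F(\kappa)=\sum\rho\,\omega.$$
Different pairs use different slots, so $H^{(n)}(\kappa)\ge U/50$. Moreover $F/4\le\mathbb EU\le F$, and the independence of the $B$'s gives $\mathbb EU^2\le\mathbb E(\sum B\omega)^2\le F^2+F$. If $F>0$, the Cauchy–Schwarz inequality yields

$$\mathbb E\min\{1,U\}\ge\mathbb E\frac U{1+U}\ge\frac{(\mathbb EU)^2}{\mathbb EU+\mathbb EU^2}\ge\frac F{16(2+F)}\ge\frac{\min\{1,F\}}{48}.$$

Averaging over the candidates,

$$\sum_\kappa\pi_t(\kappa)\min\{1,F(\kappa)\}\le2400\,J^{(n)}. \tag{15}$$

**Step 6: the loss of the hard pairs.** Again summing over the hard pairs, let

$$Q=\sum a_i\bar\Delta,\qquad G(\kappa)=\sum a_i\bar\Delta\,\frac{\delta(\kappa)}{\hat\delta}\,\mathbf 1[\delta(\kappa)>\hat\delta/2].$$

Under $\pi_t$, the ratio $\delta(\kappa)/\hat\delta$ has mean one. Its values up to $1/2$ contribute at most $1/2$ to that mean. Hence $Q\le2\sum_\kappa\pi_t(\kappa)G(\kappa)$.

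We bound $G$ in two ways. From $\bar\Delta\le2\hat\delta$ and $\delta\le2D$, we get $G\le4DL$. When $\delta>\hat\delta/2$, we also have $\bar\Delta\le4\min\{\delta,1\}$ and $\delta\le2D\min\{\delta,1\}$. This gives
$$G\le8D\sum\omega/\hat\delta=72DF/\epsilon.$$
Thus $G\le(4DL+72D/\epsilon)\min\{1,F\}$, and (15) gives $Q=O(D(\epsilon^{-1}+L)J^{(n)})$.

The hard pairs lose at most $Q$ in total. Together with Step 3, this proves (11) and the lemma. ∎
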